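# One Coordinate of a Halfspace under Asymmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of estimating a *single coordinate* of a $t$-sparse unit vector $w^*\in\mathbb R^d$ from $n$ noisy Gaussian measurements $\mathrm{sign}(w^*\cdot x_i)$. Let $D=t\log(ed/t)$. The whole vector can be estimated with error $\Theta(D/n)$, whether the noise is symmetric or merely bounded (Massart). We show that for one coordinate these two noise models are polynomially far apart, regardless of computation.

Under symmetric noise of constant rate, the minimax error is $\Theta(\sqrt D/n)$. Under bounded noise of rate $\eta\ge D^{-1/3}$, it is $\Theta(\eta D/(n\sqrt{\log D}))$, so at constant $\eta$ one coordinate is nearly as hard as all of them. These rates hold for $n\ge D^{3/2}$ and $t\le d^{1-\Omega(1)}$, and within a factor $\sqrt{\log d}$ for all larger $t$. We derive a similar separation for exact support recovery, and show that uniform recovery of one coordinate incurs error $\Omega(D/n)$ even without noise. The main tool is a replacement argument that turns moment matching along a hidden direction into a bound on total variation distance.

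## 1. Introduction

In halfspace learning and in 1-bit compressed sensing, one observes corrupted signs of $w^*\cdot x_i$ and tries to recover $w^*$. Awasthi, Balcan, Haghtalab and Zhang (2016) organize this problem around the symmetry of the noise. Noise is *symmetric* if the probability of flipping a sign depends only on $|w^*\cdot x|$. It is *bounded* if this probability is an arbitrary function $\eta(x)\le\eta<1/2$. They explain why simple methods rely on symmetry, and give an efficient algorithm that makes $\|w-w^*\|_2$ arbitrarily small without it.

For Gaussian measurements, asymmetry has since appeared to be only an algorithmic difficulty. The optimal $\ell_2$ error has the same order in both models. This is natural, because bounded noise is obtained from random classification noise by making some labels *less* noisy.

However, one often wants less than the whole vector. One may ask for the weight of a given feature, or whether that feature is relevant at all. If an estimator's error is spread over many directions, any one coordinate is far more accurate than the $\ell_2$ bound suggests. *Can this gain be kept when the noise is asymmetric?*

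**Our Results:** We show that almost none of it can be kept. Let $D=t\log(ed/t)$.

**Theorems 3 and 6 (informal).** *Fix $\eta\in(0,1/2)$ and $\gamma>0$, and let $t\le d^{1-\gamma}$ and $n\ge D^{3/2}$. The minimax errors are as follows.*

| Target | Measurements | Noise | Error |
|---|---|---|---|
| $w^*$, in $\ell_2$ | Gaussian | symmetric or bounded | $\Theta(D/n)$ |
| $w_1^*$ | Gaussian | symmetric | $\Theta(\sqrt D/n)$ |
| $w_1^*$ | Gaussian | bounded | $\Theta\big(D/(n\sqrt{\log D})\big)$ |
| $w_1^*$ | worst isotropic log-concave | bounded | $\Theta(D/n)$ |

The first row is standard and is included for comparison. The separation does not need sparsity. For $t=d$, the error is $O(\sqrt d/n)$ under symmetric noise and $\Omega(d/(n\log d))$ under bounded noise. Thus an adversary who can only lower the noise rate multiplies the sample complexity by almost $\sqrt d$.

The same effect appears in support recovery.

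**Theorem 12 (informal).** *Let $t\le d^{1-\gamma}$, and let all nonzero entries of $w^*$ have magnitude at least $\mu$, where $\mu\le1/(4\sqrt t)$. Exact support recovery takes $\Theta(\sqrt t\log d/\mu)$ Gaussian measurements under symmetric noise. Under bounded noise it takes $(\sqrt t\log d+t)/\mu$ measurements, up to a factor $\log t$ in the second term.*

Awasthi et al. (2016) also study *uniform* recovery, in which the signal is chosen after the measurement vectors. This requirement alone removes the gain.

**Theorem 13 (informal).** *For $t\le d^{1/4}$, uniform recovery of $w_1^*$ from noiseless Gaussian measurements has error $\Omega(D/n)$.*

### 1.1. Techniques

**Estimation in the band:** Start from a vector $u$ within distance $\rho\approx D/n$ of $w^*$. About $D$ fresh samples fall in the band $|u\cdot x|\le\rho$. Viewed in the two variables $u\cdot x$ and $x_1$, their labels show a blurred line, whose slope determines $w_1^*$. The blur comes from the unknown part of $w^*-u$. Under symmetric noise the blur is centered, and the error is $\rho/\sqrt D$. Bounded noise can displace the apparent line by $\eta\rho$. The best response is to look only at points with $x_1\approx\sqrt{\log D}$, where a displacement affects the slope least.

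**Forging a relevant feature:** For the lower bound we take $w^*\propto u+\rho v+\rho ae_1$, with $v$ random. We construct bounded noise under which a signal with $a=0$ imitates a signal with $a>0$ observed through random classification noise. The two label distributions have the same first $k$ moments along $v$.

**Replacing one sample at a time:** Moment matching is normally used to prove computational lower bounds. To obtain a statistical one, we cannot in general compare both models to a null model without $v$, because the presence of $v$ can be detected long before $v$ can be estimated. Instead, we change the samples from one model to the other one at a time. Each change costs about $\rho\sqrt{\mathbb E(v'\cdot v'')^k}$, where $v',v''$ are independent draws from the posterior given the other samples. So it suffices that the posterior is not concentrated.

## 2. Related Work

Statistical rates under bounded noise go back to Massart and Nédélec (2006). Following Awasthi et al. (2016), Zhang, Shen and Awasthi (2020) gave a polynomial-time learner for isotropic log-concave marginals that uses $\tilde O(d/\epsilon)$ samples for any constant $\eta$. For halfspaces with a margin, Chandrasekaran et al. (2025) matched the guarantees known under random classification noise. Bounded noise is known to be harder *computationally*, both for general marginals (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022) and for non-homogeneous Gaussian halfspaces (Diakonikolas et al., 2022). We know of no earlier polynomial gap between the two models in the number of samples that an unrestricted estimator needs for a coefficient of a Gaussian halfspace. In community detection, Moitra, Perry and Wein (2016) showed that a helpful adversary can shift an information-theoretic threshold.

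**Single coefficients and supports:** Mukherjee, Banerjee and Ritov (2019) determine $\ell_2$ rates, up to logarithms, for binary choice models of growing dimension, and leave inference open. Feng et al. (2021) test one coefficient of a high-dimensional threshold, under smoothness assumptions that exclude the jump present in bounded noise. The closest lower bound is that of Cai and Guo (2017) for linear regression, where a sparse nuisance vector hides in an unknown design covariance. In that problem, knowing the Gaussian design permits debiasing (Javanmard and Montanari, 2018). Our design is known, and the obstruction is the noise. In 1-bit compressed sensing, Gopi et al. (2013) recover supports from designed measurements. Shen (2020) recovers them from Gaussian measurements by making the overall error smaller than the least nonzero entry.

**Sources of the techniques:** Localization to a band is due to Balcan, Broder and Zhang (2007). Moment matching along a hidden direction comes from Diakonikolas, Kane and Stewart (2017), and Diakonikolas et al. (2022) construct moment-matching bounded noise by duality. Replacing one sample at a time is Lindeberg's method; see Korada and Montanari (2011) for its use in inference. Bounding posterior overlaps by second moments is familiar from work such as Banks et al. (2018).

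## 3. Preliminaries

An *instance* consists of a unit vector $w^*\in\mathbb R^d$ with $\|w^*\|_0\le t$ and a measurable function $\eta(\cdot):\mathbb R^d\to[0,\eta]$. We see $n$ independent pairs $(x,y)$ with $y\in\{\pm1\}$ and
$$\mathbb E[y\mid x]=(1-2\eta(x))\,\mathrm{sign}(w^*\cdot x).$$
Unless stated otherwise, $x\sim N(0,I_d)$. The instance is *symmetric* if $\eta(x)$ is a function of $|w^*\cdot x|$. The estimator does not know this function. Random classification noise is the case where it is constant.

Let $R_{\rm bdd}$ be the infimum of those $\epsilon$ for which some estimator is within $\epsilon$ of $w_1^*$ with probability at least $2/3$ on every instance. Define $R_{\rm sym}$ in the same way over symmetric instances.

We fix $\beta\in(0,1)$ and assume $0<\eta\le(1-\beta)/2$. The positive constants $c,C$ may depend on $\beta$ and may change between occurrences. We assume that $3\le t\le d$ and that $d$ is sufficiently large. Put
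$$D=t\log\frac{ed}{t},\qquad \kappa=1+\frac{\log D}{\log(ed/t)}.$$
Then $\log d\le D\le d$ and $\kappa\le1+\log d$. If $t\le d^{1-\gamma}$, then $\kappa\le1+1/\gamma$. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail.

**Lemma 1 (Balcan and Long, 2013; Awasthi et al., 2016, Lemma 1)** *Let $x$ be isotropic log-concave. The probability that the halfspaces of two unit vectors $w,w'$ disagree lies between $c\|w-w'\|_2$ and $C\|w-w'\|_2$. The excess classification error of $w$ lies between $\beta$ and $1$ times its probability of disagreement with $w^*$.*

**Lemma 2 (see O'Donnell, 2014, Chapter 11)** *Let $b,b'$ be jointly Gaussian standard normals with correlation $q$. If $g$ is square integrable, with coefficients $\hat g_l$ in the orthonormal Hermite basis, then $\mathbb E[g(b)g(b')]=\sum_{l\ge0}\hat g_l^2q^l$.*

## 4. Estimating One Coordinate

**Theorem 3** *For $n\ge D^{3/2}$,*
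$$R_{\rm sym}\le C\frac{\sqrt D}{n},\qquad R_{\rm bdd}\le C\,\frac{(\eta+D^{-1/3})D}{n\sqrt{\log D}}.$$
*Moreover, for every isotropic log-concave marginal, $w^*$ can be estimated under bounded noise with $\ell_2$ error $CD/n$, with probability $0.9$.*

The estimator has two stages, both analyzed in Appendix A. The first is a standard empirical risk minimization over a net. We state it in a form that also applies to support recovery.

**Lemma 4** *There are constants $c_*,C$ for which the following holds. Let $x$ be isotropic log-concave, let $\mathcal W$ be a known set of $t$-sparse unit vectors containing $w^*$, and let $N\ge t$. Suppose that for every $r\ge N/n$, the members of $\mathcal W$ within distance $r$ of $w^*$ have at most $e^{c_*nr}$ distinct supports. Then from $n$ samples one can find a unit vector $u$ with $\|u-w^*\|_2\le CN/n$, with probability $0.9$.*

The second stage estimates a coordinate of the rescaled signal $w^\circ=w^*/(u\cdot w^*)$.

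---

**Algorithm 1** ESTIMATING A COORDINATE IN THE BAND

**Input:** A unit vector $u$, an index $i$, parameters $\rho\le1$ and $L\ge1$, and $n$ fresh samples.

1. Let $z=e_i-u_iu$. If $z=0$, return $u_i$.
2. For each sample, set $s=u\cdot x/\rho$ and $\xi=z\cdot x/\|z\|_2$. Discard the sample unless $(s,\xi)\in[-3L,3L]\times[L,2L]$. Otherwise keep it with probability $e^{-7L^2}/(7\phi(\rho s)\phi(\xi))$.
3. Let $T$ be the set of kept samples; if it is empty, return $u_i$. For $\alpha'\in[-1,1]$, define
$$\hat G(\alpha')=\frac{3L}{|T|}\sum_{T}y\,\mathbf 1\{|s+\alpha'\xi|\le1\}.$$
4. Let $\hat\alpha=\sup\big(\{-1\}\cup\{\alpha':\hat G(\alpha')>0\}\big)$.

**Output:** $u_i+\rho\|z\|_2\,\hat\alpha$.

---

**Lemma 5** *Suppose that $\|u-w^*\|_2\le\rho/2$, that $\lambda\ge1$, and that $M=n\rho/\lambda$ exceeds a sufficiently large constant. With probability $1-2e^{-\lambda}$, Algorithm 1 estimates $w_i^\circ$ with error at most*

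1. *$C\rho/\sqrt M$ under symmetric noise, using $L=1$;*
2. *$C\rho(\eta+M^{-1/3})/\sqrt{\log M}$ under bounded noise, using $L=\sqrt{(\log M)/21}$.*

**Proof of Theorem 3** There are at most $e^D$ supports of size at most $t$, so Lemma 4 applies to the set of all $t$-sparse unit vectors with $N=CD$. This proves the last claim.

Use half of the samples to find $u$. Apply Lemma 5 to the other half, with $\lambda=3$ and $\rho=C'D/n$ for a large constant $C'$. Then $M=\Theta(D)$, and the total failure probability is below $1/3$. Finally, $u\cdot w^*\ge1-\rho^2/8$, so
$$\|w^\circ-w^*\|_2\le\rho^2\le C\sqrt D/n.$$
Both claimed bounds absorb this term. ■

Algorithm 1 runs in polynomial time, but the net in Lemma 4 is exponentially large. Using the learner of Zhang et al. (2020) as the first stage gives a polynomial-time estimator with error $\tilde O(\sqrt d/n)$ under symmetric noise when $t=d$.

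## 5. Lower Bound under Bounded Noise

**Theorem 6** *Let $n\ge CD$.*

1. *$R_{\rm bdd}\ge c\,\eta D/(n\sqrt{\kappa\log D})$.*
2. *Suppose instead that $x_1$ is uniform on $[-\sqrt3,\sqrt3]$, independently of the other coordinates, which remain standard Gaussian. For this isotropic log-concave marginal, $R_{\rm bdd}\ge c\,\eta D/(n\sqrt\kappa)$.*
3. *If $\eta\ge D^{-1/3}$, then $R_{\rm sym}\ge c\sqrt{\eta D/\kappa}\,/n$.*
4. *No estimator has $\ell_2$ error at most $cD/n$ with probability $2/3$ on every symmetric instance.*

### 5.1. The hard instances

Let $m\ge1$ and $B\ge3000$ be integers. Suppose that $e_1$, $u$ and $f_{ij}$, for $i\in[m]$ and $j\in[B]$, are orthonormal. Draw $j_1,\dots,j_m$ independently and uniformly from $[B]$. For $\rho\in(0,1]$ and $a\in[0,1]$, set
$$v=\frac1{\sqrt m}\sum_{i=1}^mf_{ij_i},\qquad w(v,a)=\frac{u+\rho v+\rho ae_1}{\sqrt{1+\rho^2+\rho^2a^2}}.$$
The first coordinate of $w(v,0)$ is zero, and that of $w(v,a)$ is at least $\rho a/2$. Put
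$$H=m\log B,\qquad k=4+\Big\lceil\frac{16\log H}{\log B}\Big\rceil.$$
Throughout this section we assume
$$n\rho\le c_0H,\tag{1}$$
where $c_0\le1$ is a sufficiently small absolute constant.

Write $s=u\cdot x/\rho$, $\xi=x_1$ and $b=v\cdot x$. Under either marginal of Theorem 6, these variables are independent given $v$, the variable $b$ is standard normal, and the density of $s$ is at most $\rho$.

**Definition 7** *A* kernel *is a measurable function*
$$F(s,\xi,b)=(1-\eta)\,\mathrm{sign}(s+b+\delta(\xi))+h(s,\xi,b),$$
*where $|\delta(\xi)|\le|\xi|$ and $|h|\le\frac\eta2e^{-(s+b)^2/2}$. We write $P_F$ for the law of the data obtained by drawing $v$ once and then drawing $n$ independent samples with $\mathbb E[y\mid x]=F(s,\xi,b)$.*

Two kinds of kernel give instances of our problem.

- The kernel $F_a=(1-\eta)\,\mathrm{sign}(s+b+a\xi)$ describes the signal $w(v,a)$ under random classification noise of rate $\eta/2$.
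- A kernel $F_0+h$ describes the signal $w(v,0)$ with flip probabilities in $[\eta/4,3\eta/4]$.

### 5.2. Indistinguishability

We use three lemmas, proved in Appendix B. The first says that the data do not determine $v$.

**Lemma 8** *Draw $v$ and then at most $n$ conditionally independent samples, each using its own fixed kernel. Let $v',v''$ be independent draws from the posterior of $v$, and let $q=v'\cdot v''\in[0,1]$. For every integer $j\ge mB^{-1/4}$,*
$$\Pr[q\ge j/m]\le3B^{-j/16}.$$
*Consequently, $\mathbb E\,q^k\le CH^{-4}$.*

Say that two kernels $F,F'$ *match* if, for almost every $(s,\xi)$, we have $\mathbb E_b[(F-F')p(b)]=0$ for all polynomials $p$ of degree at most $k$. The second lemma is the replacement argument.

**Lemma 9** *If $F$ and $F'$ match, then $\mathrm{TV}(P_F,P_{F'})\le C/H$.*

The third lemma trades a shift of the boundary for a small change in the noise.

**Lemma 10** *Let $aL\le1$, and let $\tilde F_a$ equal $F_a$ when $|\xi|\le L$ and $F_0$ otherwise. There is a measurable $h$ with*
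$$|h|\le9\sqrt k\,a|\xi|\,\mathbf 1\{|\xi|\le L\}\,e^{-(s+b)^2/2}$$
*such that, for almost every $(s,\xi)$, the function $\tilde F_a-F_0-h$ is orthogonal to all polynomials in $b$ of degree at most $k$.*

**Proposition 11** *Let $H$ exceed a sufficiently large absolute constant. Let $L=2\sqrt{\log H}$ if $\xi$ is Gaussian, and $L=\sqrt3$ if $\xi$ is uniform. If $a\le\eta/(18L\sqrt k)$, there is a kernel $F_0+h$ with*
$$\mathrm{TV}(P_{F_a},P_{F_0+h})\le1/10.$$
*If also $a\le c\sqrt{\eta/(kH)}$, then $\mathrm{TV}(P_{F_a},P_{F_0})\le1/5$.*

**Proof** Take $h$ from Lemma 10. By the bound on $a$, the function $F_0+h$ is a kernel, and it matches the kernel $\tilde F_a$. Lemma 9 gives $\mathrm{TV}(P_{\tilde F_a},P_{F_0+h})\le C/H$.

The kernels $F_a$ and $\tilde F_a$ differ only when $|\xi|>L$ and $s$ lies in an interval of length $a|\xi|$ determined by $(\xi,b)$. Coupling the samples gives
$$\mathrm{TV}(P_{F_a},P_{\tilde F_a})\le n\rho\,\mathbb E\big[|\xi|\mathbf 1\{|\xi|>L\}\big]\le1/H.$$
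This proves the first claim.

For the second claim, fix $v$. The $\chi^2$ divergence of one sample under $F_0+h$ from one sample under $F_0$ is
$$\frac{\mathbb E\,h^2}{1-(1-\eta)^2}\le\frac{Cka^2\rho}{\eta}.$$
This also bounds the Kullback–Leibler divergence. Pinsker's inequality and averaging over $v$ give $\mathrm{TV}(P_{F_0+h},P_{F_0})\le Ca\sqrt{kH/\eta}\le1/10$. ■

**Proof of Theorem 6** Let $u=e_2$, and let the $f_{ij}$ be distinct vectors among $e_3,\dots,e_d$, with
$$m=\min\Big\{t-2,\Big\lfloor\frac{d-2}{3000}\Big\rfloor\Big\},\qquad B=\Big\lfloor\frac{d-2}m\Big\rfloor.\tag{2}$$
Every $w(v,a)$ is $t$-sparse. Also $m=\Theta(t)$ and $\log B=\Theta(\log(ed/t))$, so $H=\Theta(D)$ and $k=O(\kappa)$. Set $\rho=c_0H/n\le1$.

For parts 1 and 2, take $a=\eta/(18L\sqrt k)$. Suppose an estimator has error below $\rho a/4$ with probability $2/3$ on every instance. It then exceeds $\rho a/4$ with probability at least $2/3$ under $P_{F_a}$, and with probability at most $1/3$ under $P_{F_0+h}$. This contradicts Proposition 11, so $R_{\rm bdd}\ge\rho a/4$.

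For part 3, take $a=c\sqrt{\eta/(kH)}$. Since $\eta\ge D^{-1/3}$ and $D$ is large, both conditions of Proposition 11 hold. Apply the same argument to $P_{F_a}$ and $P_{F_0}$.

For part 4, suppose an estimator is within $\rho/4$ of $w(v,0)$ with probability $2/3$ under the kernel $F_0$. By Jensen's inequality, it is within $\rho/4$ of both $w(v',0)$ and $w(v'',0)$ with probability at least $4/9$. That event forces $q\ge1/2$. By Lemma 8 its probability is at most $3e^{-H/32}$, a contradiction. ■

One side of the comparison in part 1 has purely random noise. Under $P_{F_a}$, a confidence interval with coverage $0.9$ over all bounded-noise instances contains both $w_1^*$ and $0$ with probability at least $0.7$. Hence such an interval must have length $\Omega(\eta D/(n\sqrt{\kappa\log D}))$ even on some instance with random classification noise.

## 6. Support Recovery and Uniform Recovery

Let $\mathcal W_\mu$ be the set of $t$-sparse unit vectors whose nonzero entries have magnitude at least $\mu$. Let $n_{\rm sym}$ and $n_{\rm bdd}$ be the least numbers of measurements that suffice, in the two noise models, to recover the support of every $w^*\in\mathcal W_\mu$ with probability $2/3$.

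**Theorem 12 (Support Recovery)** *Fix $\eta\in(0,1/2)$ and $\gamma>0$. Let $t\le d^{1-\gamma}$ and $0<\mu\le1/(4\sqrt t)$. With constants depending only on $\eta$ and $\gamma$, we have $n_{\rm sym}=\Theta(\sqrt t\log d/\mu)$ and*
$$\frac c\mu\Big(\sqrt t\log d+\frac t{\log t}\Big)\le n_{\rm bdd}\le\frac C\mu\Big(\sqrt t\log d+\frac t{\sqrt{\log t}}\Big).$$

Thus asymmetry costs only a constant factor when $t\le\log^2d$, and a factor $t^{1/2-o(1)}$ when $t$ is a power of $d$. The lower bound $ct/(\mu\log t)$ holds even if the estimator is told, for every index but one, whether it belongs to the support.

**Theorem 13 (Uniform Recovery)** *Let $t\le d^{1/4}$ and $n\ge CD$. With probability at least $0.9$ over $n$ Gaussian measurement vectors, there are two $t$-sparse unit vectors whose noiseless measurements are identical and whose first coordinates differ by at least $cD/n$.*

Up to a logarithmic factor, this equals the uniform error achievable for the whole vector (Jacques et al., 2013). Both theorems are proved in Appendix C.

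## 7. Conclusion

Asymmetric noise has a statistical cost that the $\ell_2$ error does not reveal. It makes one coordinate of a halfspace almost as hard to estimate as the whole vector, and it makes support recovery polynomially more expensive.

Our rates for one coordinate are tight up to constants when $t\le d^{1-\gamma}$ and $\eta$ is constant. Under bounded noise they remain tight for all $\eta\ge D^{-1/3}$. Some logarithmic gaps remain. For $t=d$ and constant $\eta$, we place $R_{\rm bdd}$ only between orders $d/(n\log d)$ and $d/(n\sqrt{\log d})$. Our bounds on $R_{\rm sym}$ for $t=d$ differ by the same factor, and Theorem 12 has a corresponding gap of $\sqrt{\log t}$.

## Appendix A. Proofs of Section 4

**Proof of Lemma 4** Let $\epsilon=N/n$. Fix a maximal $\epsilon$-separated subset of $\mathcal W$, and let $u$ minimize the empirical classification error over it. Some net point $w_0$ is within $\epsilon$ of $w^*$.

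Consider a net point $w$ with $\|w-w^*\|_2\in[j\epsilon,(j+1)\epsilon)$, where $j\ge j_0$ and $j_0$ is a large constant. The difference between the error indicators of $w$ and $w_0$ is bounded by $1$. By Lemma 1, its mean is at least $cj\epsilon$ and its second moment is at most $Cj\epsilon$. By Bernstein's inequality, the empirical error of $w$ is at most that of $w_0$ with probability at most $e^{-c_1jN}$, where $c_1$ depends only on $\beta$.

Set $c_*=c_1/4$. By volume comparison, at most $(2j+3)^t$ such net points share a support. Their total number is therefore at most
$$e^{c_*(j+1)N}(2j+3)^N\le e^{3c_1jN/4}$$
when $j_0$ is large. Hence
$$\Pr[\|u-w^*\|_2\ge j_0\epsilon]\le\sum_{j\ge j_0}e^{-c_1jN/4}\le0.1.\qquad■$$

**Proof of Lemma 5** Write $w^\circ=u+\Delta$ with $\Delta\perp u$. Since $u\cdot w^*\ge7/8$, we have $\|\Delta\|_2\le\rho$. If $z=0$, the output is exact. Otherwise write
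$$\Delta=\rho\big(\alpha z/\|z\|_2+\sigma v\big),$$
where $v$ is a unit vector orthogonal to $u$ and $z$, and $\alpha^2+\sigma^2\le1$. With $b=v\cdot x$,
$$w^\circ\cdot x=\rho(s+\alpha\xi+\sigma b),\qquad w_i^\circ=u_i+\rho\|z\|_2\,\alpha.$$
The error of the algorithm is therefore at most $\rho|\hat\alpha-\alpha|$.

*Sampling error.* The density of $(s,\xi)$ is $\rho\phi(\rho s)\phi(\xi)$, which is at least $\rho e^{-7L^2}/7$ on the rectangle. So Step 2 is well defined, and the kept pairs $(s,\xi)$ are uniform on the rectangle. For $M\ge e^{21}$ and either choice of $L$,
$$\mathbb E|T|=\tfrac67L^2\lambda Me^{-7L^2}\ge\tfrac67\lambda M^{2/3}.$$
By a Chernoff bound, $|T|\ge\frac12\mathbb E|T|$ with probability $1-e^{-\lambda}$.

For $\alpha'\in[-1,1]$ and $\xi\in[L,2L]$, the window $\{s:|s+\alpha'\xi|\le1\}$ lies inside $[-3L,3L]$ and has conditional probability $1/(3L)$. Thus, given $|T|$, the statistic $\hat G(\alpha')$ is unbiased for $G(\alpha')$, the mean label of a kept sample in the window. The windows, intersected with either label, form a class of bounded VC dimension. So, except with further probability $e^{-\lambda}$,
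$$\sup_{\alpha'}|\hat G(\alpha')-G(\alpha')|\le CL\sqrt{\lambda/|T|}\le\zeta:=C'e^{7L^2/2}/\sqrt M.$$
Here $\zeta=O(M^{-1/2})$ in case 1 and $\zeta=O(M^{-1/3})$ in case 2. In both cases $\zeta\le\beta/2$ for large $M$.

*The population curve.* Within the window, $U=s+\alpha'\xi$ is uniform on $[-1,1]$, and $U,\xi,b$ are independent. We have
$$s+\alpha\xi+\sigma b=W+(\alpha-\alpha')\xi,\qquad W=U+\sigma b.$$
The density $p$ of $W$ is symmetric and unimodal, and $\mathbb E|W|\le3/2$. For $\delta\ge0$, let
$$\psi(\delta)=\mathbb E\,\mathrm{sign}(W+\delta)=\Pr[|W|\le\delta].$$
This function is nondecreasing and concave, with $\psi(0)=0$. By concavity and Markov's inequality,
$$\psi(\delta)\ge\frac{\delta}{\delta+3}\,\psi(\delta+3)\ge\frac{\delta(\delta+3/2)}{(\delta+3)^2}\ge\frac\delta{\delta+6}.$$

Let $\alpha'<\alpha$ and $\delta=(\alpha-\alpha')L$. Under bounded noise, $\mathbb E[y\mid x]$ is within $\eta$ of $(1-\eta)\,\mathrm{sign}(w^*\cdot x)$. Hence $G(\alpha')\ge(1-\eta)\psi(\delta)-\eta$.

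Under symmetric noise, $\mathbb E[y\mid x]=g(s+\alpha\xi+\sigma b)$ almost surely, where $g$ is odd and $g\ge\beta$ on $(0,\infty)$. For $\delta'\ge0$,
$$\mathbb E\,g(W+\delta')=\int_0^\infty g(r)\big[p(r-\delta')-p(r+\delta')\big]dr\ge\beta\psi(\delta'),$$
because the bracket is nonnegative. Hence $G(\alpha')\ge\beta\psi(\delta)$.

Put $\eta'=0$ in case 1 and $\eta'=\eta$ in case 2. In both cases,
$$G(\alpha')\ge\frac{\beta\delta-6\eta'}{\delta+6}.$$
This exceeds $\zeta$ whenever $\delta>\delta_*:=12(\eta'+\zeta)/\beta$. So $\hat G(\alpha')>0$ for $\alpha'<\alpha-\delta_*/L$. By the mirror argument, $\hat G(\alpha')<0$ for $\alpha'>\alpha+\delta_*/L$. It follows that $|\hat\alpha-\alpha|\le\delta_*/L$, which gives both bounds. ■

## Appendix B. Proofs of Section 5

All constants in this appendix are absolute. Define
$$F^\dagger(s)=\big(1-\eta-\tfrac12e^{-|s|}\big)\,\mathrm{sign}(s).$$
Since $e^{-r^2/2}\le e^{1/2-|r|}$, every kernel satisfies
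$$|F-F^\dagger|\le2\cdot\mathbf 1\{|s|\le|b|+|\xi|\}+\tfrac14e^{1/2+|b|-|s|}+\tfrac12e^{-|s|}\le3e^{|b|+|\xi|-|s|}.\tag{3}$$

**Proof of Lemma 8** Consider one sample with kernel $F$. Let $Q$ be a reference law with the same marginal on $x$ and with $\mathbb E_Q[y\mid x]=F^\circ(s,\xi)\in(-1,1)$. Let $\ell_v$ be the likelihood ratio with respect to $Q$, given $v$. Fix $v',v''$ with inner product $q$, and put $b'=v'\cdot x$ and $b''=v''\cdot x$. Summing over the two labels gives
$$\mathbb E_Q[\ell_{v'}\ell_{v''}]=1+\mathbb E\,\frac{(F(s,\xi,b')-F^\circ)(F(s,\xi,b'')-F^\circ)}{1-(F^\circ)^2}.\tag{4}$$
We show that this is at most $1+C_1\rho q$, using one reference law for large $q$ and another for small $q$.

*The case $q\ge1/2$.* Take $F^\circ=F^\dagger$. The denominator is at least $\frac12e^{-|s|}$. By (3), the last term of (4) is at most
$$18\,\mathbb E\,e^{|b'|+|b''|+2|\xi|-|s|}\le C\rho\le2C\rho q.$$

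*The case $q<1/2$.* Take $F^\circ=\mathbb E_bF$. Fix $(s,\xi)$ and let $\tau=|s+\delta(\xi)|$. Then
$$1-(F^\circ)^2\ge1-|F^\circ|\ge\eta/2+\bar\Phi(\tau).$$
By Lemma 2, the conditional mean of the numerator is $S_q(F):=\sum_{l\ge1}\hat F_l^2q^l$, which is at most $2qS_{1/2}(F)$.

Two standard normals with correlation $1/2$ have a sum of variance $3$. So both exceed $\tau$ with probability at most $\bar\Phi(2\tau/\sqrt3)$. This is at most $e^{-\tau^2/6}\bar\Phi(\tau)$, because $e^{\tau^2/2}\bar\Phi(\tau)$ is decreasing. Treating the two terms of $F$ separately,
$$S_{1/2}(F)\le8e^{-\tau^2/6}\bar\Phi(\tau)+\tfrac{\eta^2}2\,\mathbb E_be^{-(s+b)^2}.$$
The conditional mean of the fraction in (4) is thus at most $Cq\big(e^{-\tau^2/6}+\mathbb E_be^{-(s+b)^2}\big)$. Its integral over $s\in\mathbb R$ is at most $Cq$. Since the density of $s$ is at most $\rho$, the claim follows.

*The posterior.* Let $S$ be the set of pairs $(v',v'')$ that have $q\ge j/m$ and fall in a fixed one of the two cases. Now let $Q$ be the product, over all samples, of the reference laws for that case, and let $\mathcal L_v$ be the full likelihood ratio. With expectations over the prior, put
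$$\bar{\mathcal L}=\mathbb E_v\mathcal L_v,\qquad X=\mathbb E_{v',v''}[\mathcal L_{v'}\mathcal L_{v''}\mathbf 1_S]\le\bar{\mathcal L}^2.$$
The data have density $\bar{\mathcal L}$ with respect to $Q$, and the posterior probability of $S$ is $X/\bar{\mathcal L}^2$. Hence
$$\Pr[S]=\mathbb E_Q[X/\bar{\mathcal L}]\le\mathbb E_Q\sqrt X\le\sqrt{\mathbb E_QX}.$$

Choose $c_0\le1/(2C_1)$. For a pair in $S$ with $q=i/m$, condition (1) gives
$$\mathbb E_Q[\mathcal L_{v'}\mathcal L_{v''}]\le e^{C_1n\rho q}\le B^{i/2}.$$
Under the prior, $i$ is binomial with parameters $m$ and $1/B$. Using $j\ge mB^{-1/4}$ and $B\ge e^8$,
$$\mathbb E_QX\le\sum_{i\ge j}\binom miB^{-i/2}\le\sum_{i\ge j}\big(eB^{-1/4}\big)^i\le\sum_{i\ge j}B^{-i/8}\le2B^{-j/8}.$$
Adding the two cases proves the tail bound. Finally, by the choice of $k$,
$$\mathbb E\,q^k\le B^{-k/4}+3\sum_{j\ge1}(j/m)^4B^{-j/16}\le H^{-4}+Cm^{-4}B^{-1/16}\le CH^{-4}.\qquad■$$

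**Proof of Lemma 9** For $0\le i\le n$, let $P^{(i)}$ be the law of the data when the first $i$ samples use $F'$, the rest use $F$, and all share the same random $v$. We compare $P^{(i-1)}$ with $P^{(i)}$.

Let $Z$ denote all samples except the $i$-th. The pair $(v,Z)$ has the same law in both experiments. Let $\pi_Z$ be the posterior of $v$ given $Z$. The $i$-th measurement vector $x$ is independent of $(v,Z)$. Given $(Z,x)$, the mean of its label is therefore the average of its kernel over $v\sim\pi_Z$. With $g=F-F'$, this yields
$$\mathrm{TV}(P^{(i-1)},P^{(i)})=\tfrac12\,\mathbb E_{Z,x}\big|\mathbb E_{v\sim\pi_Z}\,g(s,\xi,v\cdot x)\big|.$$

Condition on $(Z,s,\xi)$. The variables $f_{ij}\cdot x$ remain independent standard normals. The Hermite coefficients of $g(s,\xi,\cdot)$ vanish up to degree $k$. By Lemma 2,
$$\mathbb E_x\big(\mathbb E_{v\sim\pi_Z}\,g(s,\xi,v\cdot x)\big)^2=\mathbb E_{v',v''\sim\pi_Z}\sum_{l>k}\hat g_l^2q^l\le\|g(s,\xi,\cdot)\|_2^2\;\mathbb E[q^k\mid Z].$$
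By (3), $\|g(s,\xi,\cdot)\|_2\le Ce^{|\xi|-|s|}$, whose expectation is at most $C\rho$. The pair $(s,\xi)$ is independent of $Z$, so Cauchy–Schwarz and Lemma 8 give
$$\mathrm{TV}(P^{(i-1)},P^{(i)})\le C\rho\sqrt{\mathbb E\,q^k}\le C\rho H^{-2}.$$
Sum over $i$ and use (1). ■

**Proof of Lemma 10** We first prove a classical inequality of Nikolskii type. Let $P(r)=p(r)e^{-r^2/2}$ with $\deg p\le k$, and take norms with respect to Lebesgue measure. The function $P$ lies in the span of the first $k+1$ eigenfunctions of $-\partial_r^2+r^2$, whose eigenvalues are $1,3,\dots,2k+1$. Hence $\|P'\|_2^2\le(2k+1)\|P\|_2^2$, and
$$\|P\|_\infty^2\le\|P\|_2\|P'\|_2\le\sqrt{2k+1}\,\|P\|_2^2\le\sqrt{2k+1}\,\|P\|_\infty\|P\|_1.$$
The weight $\omega_s(b)=e^{-(s+b)^2/2}\phi(b)$ is proportional to $e^{-(b+s/2)^2}$. The substitution $r=\sqrt2(b+s/2)$ therefore gives, for every $s$,
$$\sup_b|p(b)|\,\omega_s(b)\le\sqrt{6k}\int|p|\,\omega_s\,db.$$

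Fix $s$ and $\xi$ with $|\xi|\le L$. As a function of $b$, the difference $\tilde F_a-F_0$ is bounded by $2$. It is supported on an interval of length $a|\xi|$ on which $|s+b|\le1$, and on this interval $\phi\le e^{1/2}\omega_s$. Since $2\sqrt{6e}<9$,
$$\big|\mathbb E_b[(\tilde F_a-F_0)p]\big|\le9\sqrt k\,a|\xi|\;\mathbb E_b\big[|p|\,e^{-(s+b)^2/2}\big].\tag{5}$$
For $|\xi|>L$ the left side is zero.

Let $\nu$ be the finite measure with density
$$\theta=a|\xi|\,\mathbf 1\{|\xi|\le L\}\,e^{-(s+b)^2/2}$$
with respect to the law of $(s,\xi,b)$. Consider the subspace of $L^1(\nu)$ consisting of the functions $p=\sum_{l\le k}c_l(s,\xi)b^l$ with bounded measurable $c_l$. By (5), the functional $p\mapsto\mathbb E[(\tilde F_a-F_0)p]$ has norm at most $9\sqrt k$ on this subspace.

By the Hahn–Banach theorem, this functional equals $p\mapsto\int\chi p\,d\nu$ for some measurable $\chi$ with $|\chi|\le9\sqrt k$. Set $h=\chi\theta$. Since the $c_l$ are arbitrary, the required orthogonality holds for almost every $(s,\xi)$. ■

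## Appendix C. Proofs of Section 6

**Proof of Theorem 12** *Upper bounds.* Assume $n\ge C\sqrt t\log d/\mu$ for a large $C$. In particular, $n\ge4Ct\log d$.

If $w\in\mathcal W_\mu$ is within distance $r$ of $w^*$, their supports differ in at most
$$\min\{2t,r^2/\mu^2\}\le\sqrt{2t}\,r/\mu$$
places. So there are at most $(d+1)^{\sqrt{2t}\,r/\mu}\le e^{c_*nr/2}$ such supports. Lemma 4 therefore applies to half of the samples, with $N=t+\sqrt t\log d$.

On the other half, run Algorithm 1 for every coordinate, with $\lambda=2\log d$ and $\rho=C'N/n\le1$. For large $C'$, the parameter $M$ is of order $N/\log d$, is at least $\sqrt t$, and exceeds the constant in Lemma 5. With probability at least $0.9-2/d$, every coordinate of $w^\circ$ is estimated with error
$$O\Big(\frac{\sqrt{N\log d}}n\Big)=O\Big(\frac{\sqrt t\log d}n\Big)\qquad\text{or}\qquad O\Big(\frac{t+\sqrt t\log d}{n\sqrt{\log t}}\Big),$$
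under symmetric or bounded noise respectively. At the claimed sample sizes, this is below $\mu/2$. The vector $w^\circ$ has the same support as $w^*$, and its nonzero entries have magnitude at least $\mu$. Thresholding at $\mu/2$ recovers the support.

*Lower bound for both models.* Use the construction (2) with $\rho=2\mu\sqrt m\le1/2$ and the kernel $F_0$. Then $w(v,0)\in\mathcal W_\mu$, and its support determines $v$. If the support can be recovered with probability $2/3$, Jensen's inequality gives $\Pr[v'=v'']\ge4/9$ for two posterior draws. Under (1), Lemma 8 with $j=m$ bounds this probability by $3e^{-H/16}$. Hence
$$n>c_0H/\rho=\Omega(\sqrt t\log d/\mu).$$

*Lower bound for bounded noise.* We may assume that $t$ exceeds a large constant, since otherwise the previous bound suffices. Let $B=3000$ and $m=\lfloor(t-1)/(2B)\rfloor$. Group the coordinates $2,\dots,2mB+1$ into $mB$ pairs $\{l,l'\}$, and let the $f_{ij}$ be the vectors $(e_l-e_{l'})/\sqrt2$. Let $u$ equal $1/\sqrt{2mB}$ on these coordinates and $0$ elsewhere. These vectors and $e_1$ are orthonormal, $H=\Theta(t)$, and $k=\Theta(\log t)$.

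Set
$$a=\frac{\eta}{36\sqrt{k\log H}}=\Theta\Big(\frac1{\log t}\Big),\qquad\rho=\frac{2\mu}a.$$
For large $t$, we have $\rho\le C\log t/\sqrt t\le1/(2\sqrt B)$. Every entry of $u+\rho v$ on the paired coordinates is then at least $1/(2\sqrt t)$. After normalization these entries are at least $\mu$, and the first coordinate of $w(v,a)$ is at least $\rho a/2=\mu$.

So $w(v,0)$ and $w(v,a)$ both belong to $\mathcal W_\mu$, and only the second has $1$ in its support. By Proposition 11, support recovery requires
$$n>c_0H/\rho=\Omega\big(t/(\mu\log t)\big).\qquad■$$

**Proof of Theorem 13** Use the construction (2) with $\rho=cH/n$ for a small constant $c$. It suffices to find $v$ such that $w(v,0)$ and $w(v,1)$ have the same measurements.

For the $i$-th measurement vector, let
$$p_i=\Pr_b\big[\mathrm{sign}(s_i+b)\ne\mathrm{sign}(s_i+b+\xi_i)\big].$$
This is the Gaussian mass of an interval of length $|\xi_i|$. Hence $1-p_i\ge2\bar\Phi(|\xi_i|/2)$, and the integral of $p_i$ over $s_i\in\mathbb R$ is $|\xi_i|$. The sum $Y=\sum_ip_i/(1-p_i)$ therefore satisfies
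$$\mathbb EY\le n\rho\;\mathbb E\frac{|\xi|}{2\bar\Phi(|\xi|/2)}\le Cn\rho.$$
By Markov's inequality, $Y\le H/2$ with probability at least $0.95$. Condition on values of all the $(s_i,\xi_i)$ for which this holds.

Let $A_v$ be the indicator that $w(v,0)$ and $w(v,1)$ have the same measurements. Its mean $A=\prod_i(1-p_i)$ does not depend on $v$. Let $q=v'\cdot v''$. By Lemma 2, the indicators of agreement on the $i$-th measurement for $v'$ and for $v''$ have covariance at most $q\,p_i(1-p_i)$. Thus
$$\mathbb E[A_{v'}A_{v''}]\le A^2e^{qY}\le A^2B^{mq/2}.$$
Averaging over independent $v',v''$ from the prior gives
$$\mathbb E\big[(\mathbb E_vA_v)^2\big]\le A^2\Big(1+\frac{\sqrt B-1}B\Big)^m\le A^2e^{m/\sqrt B}\le1.01A^2,$$
because $t\le d^{1/4}$ and $d$ is large. By Cauchy–Schwarz, some $A_v$ equals $1$ with conditional probability at least $1/1.01$. For that $v$, the first coordinates of $w(v,0)$ and $w(v,1)$ differ by at least $\rho/2=\Omega(D/n)$. ■
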